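# The Best Reference Distribution for Entropic Approximation of Robust Reward-Risk Ratios with Mean and Covariance Information

Claude

*Autonomous unpublished manuscript*

**Abstract**

Entropic approximation replaces the semi-infinite constraint of a distributionally robust reward-risk ratio problem by an exponential moment with parameter $\gamma$, taken under a reference distribution that the modeler may choose. We ask how small this choice can make the error. Returns are affine in a $k$-dimensional random vector with known mean, known or bounded covariance, and compact convex support. One reference must serve all portfolios with positive expected excess return, tracking error at most one, and worst-case shortfall bounded below.

Suppose the support is a box that contains the one-standard-deviation ellipsoid and satisfies a Slater condition with a fixed margin. For $\gamma$ at least of order $\log k$, we show that a suitable reference has error $O((\log k/\gamma)^{1/3})$. This order cannot be improved for $\log k\le\gamma\le k$, and the uniform reference can have error at least of order $k/\gamma$. The results extend to convex supports through a Gaussian mean width. For bounded covariance the reference is an explicit truncated Gaussian. For known covariance it is a truncated Gaussian mixture, whose existence we prove without giving an efficient construction. Finally, a componentwise tolerance $\sigma$ on the covariance can force $\gamma$ to be of order $\sigma k$ for every reference.

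**Key words.** Reward-risk ratio, distributionally robust optimization, entropic approximation, reference distribution, Sudakov inequalities

## 1 Introduction

The ratio of expected excess return to expected shortfall is a standard measure of portfolio performance. When only the mean and covariance of the returns are known and the support is unrestricted, its worst-case value reduces to a univariate problem by the projection property of Popescu [19]; see also Li and Xie [12]. A support constraint destroys this reduction, and second order moment problems with support constraints are NP-hard in general [3]. We refer to Kuhn et al. [9] for a survey.

Liu, Meskarian and Xu [14] treat compact supports by dualizing the moment constraints. Following Liu and Xu [15], they then replace the resulting constraint $\sup_\xi R(\xi)\le0$ by $\gamma^{-1}\log\mathbb E_\nu[e^{\gamma R(\xi)}]\le0$. Any reference distribution $\nu$ with the right support gives convergence as $\gamma\to\infty$. In [14, Remark 3.1] they suggest the uniform distribution and note that the choice influences the speed. This leads to the question studied here: *how large must $\gamma$ be when the reference is chosen as well as possible?*

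The error estimates known to us fix the reference in advance. The bound in [15] involves the reference mass of the near-maximizers of $R$. For a uniform reference and a Lipschitz integrand it has order $k\log\gamma/\gamma$, where $k$ is the dimension of $\xi$. A factor $k$ also appears in the analysis of simulated annealing by Kalai and Vempala [8] and of regularized Wasserstein problems by Azizian et al. [1]. Sutter et al. [21] and Lasserre [10] study relative entropy under moment constraints for a given reference. Optimizing the reference resembles the choice of an output distribution in rate-distortion theory, see e.g. [16], but we know of no such analysis for moment ambiguity sets.

There is a simple reason to expect the factor $k$ to survive. Portfolios of unit variance form a sphere, and a mixture of worst-case distributions over a net of this sphere has exponentially many components. We show that the factor can nevertheless be avoided. The main contributions are as follows; all concern affine returns with known mean.

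- Under two conditions on the support (Assumption 2.1), we construct one reference distribution with the following property. Every one-dimensional marginal permitted by the ambiguity set is approximated by a distribution that has *exactly* the prescribed mean and covariance, lies on the prescribed support, and has small entropy relative to the reference (Theorem 3.1). For a polytope with $n$ facets and a fixed Slater margin, the error in the ratio is $O((\log n/\gamma)^{1/3})$ once $\gamma$ is of order $\log n$, uniformly over the normalized portfolios of Section 2 (Theorem 3.2). No bound on short positions or on the condition number of the covariance is needed.

- We prove a matching lower bound on the cube for $\log k\le\gamma\le k$, valid for every reference. We also show that some convex supports require $\gamma$ of order $k$ (Theorem 4.1).

- We show that the uniform reference, the componentwise covariance tolerance of [14], and a vanishing Slater margin can each bring the dimension back (Section 5).

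The main tool is a covering lemma for the sphere (Lemma 3.2). Two portfolios in the same cell may be uncorrelated, yet one is carried to the other by an orthogonal map that moves scenarios very little in the gauge of the support.

Throughout, $|\cdot|$ is the Euclidean norm, $B$ is its unit ball, $B_\infty$ is the unit ball of the maximum norm, and $a_-=\max(-a,0)$. We write $g$ for a standard Gaussian vector and $\chi,\chi'$ for random signs independent of everything else. $H(Q|\nu)$ is relative entropy and $d_W$ is the 1-Wasserstein distance on $\mathbb R$. The letters $C,c$ denote positive absolute constants that may change from line to line.

## 2 Robust reward-risk models and entropic approximation

Let $\Xi\subset\mathbb R^k$ be compact and convex, let $\bar\mu\in\Xi$ and let $\bar\Sigma\succ0$. Among the probability distributions on $\Xi$ consider

$$
\begin{aligned}
\mathcal P^{=}&:=\{P:\ \mathbb E_P[\xi]=\bar\mu,\ \mathrm{Cov}_P(\xi)=\bar\Sigma\},\\
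\mathcal P^{\preceq}&:=\{P:\ \mathbb E_P[\xi]=\bar\mu,\ \mathrm{Cov}_P(\xi)\preceq\bar\Sigma\}.
\end{aligned}
$$

The first is the set (4.22) of [14] with zero tolerances. The second is the set of Delage and Ye [5] with known mean. Let $\mathcal P$ denote either. We can write $\mathcal P=\{P:\lambda^T\mathbb E_P[\psi]\le0\ \ \forall\lambda\in\Lambda\}$, with a vector $\psi$ of polynomials of degree at most two and a closed convex cone $\Lambda$ of multipliers.

We identify a portfolio with its excess return over the benchmark, an affine function $Z(\xi)$. Assume $m(Z):=Z(\bar\mu)>0$. The worst-case shortfall and the robust ratio are

$$
D(Z):=\max_{P\in\mathcal P}\mathbb E_P[Z_-],\qquad \tau(Z):=m(Z)/D(Z).
$$

For $\gamma>0$ and a distribution $\nu$ on $\Xi$, the entropic approximation of [14] is

$$
\tau_{\gamma,\nu}(Z):=\sup\Big\{\tau:\ \tfrac1\gamma\log\mathbb E_\nu\big[e^{\gamma(-Z+\tau Z_--\lambda^T\psi)}\big]\le0\ \text{ for some }\lambda\in\Lambda\Big\}.\tag{2.1}
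$$

We begin with a standard duality computation. It holds for any continuous moment constraints that fix the mean. A positive number divided by zero is read as $\infty$.

**Proposition 2.1** *We have*

$$
\tau_{\gamma,\nu}(Z)=\inf_{Q\in\mathcal P}\frac{m(Z)+H(Q|\nu)/\gamma}{\mathbb E_Q[Z_-]}\ \ge\ \tau(Z).\tag{2.2}
$$

**Proof.** By the Gibbs variational formula, the constraint function in (2.1) is the maximum, over all distributions $Q$ on $\Xi$, of

$$
\mathbb E_Q[-Z+\tau Z_--\lambda^T\psi]-H(Q|\nu)/\gamma .
$$

This expression is affine in $\lambda$. It is concave in $Q$, with weakly compact upper level sets. By the minimax theorem, the infimum of the constraint function over $\Lambda$ is

$$
\max_{Q\in\mathcal P}\{\tau\mathbb E_Q[Z_-]-m(Z)-H(Q|\nu)/\gamma\}.
$$

This maximum is negative if $\tau\ge0$ lies strictly below the infimum in (2.2), and positive if $\tau$ lies strictly above it. ■

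Multiplying $Z$ by a positive constant has the same effect as multiplying $\gamma$ by it, so we must fix a unit. Fix $\epsilon\in(0,1/8]$. Let $\mathcal Z$ consist of all affine $Z$ such that

$$
m(Z)>0,\qquad \nabla Z^T\bar\Sigma\,\nabla Z\le1,\qquad D(Z)\ge\epsilon .
$$

The last condition is weaker than condition (2.4) of [14]. The quantity of interest is

$$
\mathcal E(\gamma,\nu):=\sup_{Z\in\mathcal Z}\big(\tau_{\gamma,\nu}(Z)-\tau(Z)\big).
$$

For any feasible set of portfolios inside $\mathcal Z$, it bounds both the error in the optimal value and the suboptimality of the computed portfolio. The reference must be chosen before the portfolio, since a worst-case distribution for a given $Z$ would have zero error at that $Z$.

For $Z\in\mathcal Z$, the inequality $Z_-\le(Z-m)^2/(4m)$ gives $\tau(Z)\le1/(4\epsilon^2)$. Hence, if $Q\in\mathcal P$ satisfies $\mathbb E_Q[Z_-]\ge D(Z)-\delta$ with $0<\delta\le\epsilon/2$, then (2.2) yields

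$$
\tau_{\gamma,\nu}(Z)-\tau(Z)\le\frac{H(Q|\nu)/\gamma+\tau(Z)\delta}{D(Z)-\delta}\le\frac2\epsilon\Big(\frac{H(Q|\nu)}{\gamma}+\frac{\delta}{4\epsilon^2}\Big).\tag{2.3}
$$

**Assumption 2.1**

*(a) $\bar\mu+\bar\Sigma^{1/2}B\subset\Xi$.*

*(b) For some $\kappa\in(0,1]$, there is a distribution $P^\circ$ on $\Xi$ with mean $\bar\mu$ and covariance $(1+\kappa)\bar\Sigma$.*

For a box, part (a) says that each coordinate can move one standard deviation in both directions. Part (b) is a Slater condition. It holds for sample moments whenever $\Xi$ contains the sample dilated by $\sqrt{1+\kappa}$ about its mean.

An affine change of variables preserves all the quantities above. Unless stated otherwise, we therefore take $\bar\mu=0$ and $\bar\Sigma=I$. In these coordinates, let $\|\cdot\|_K$ be the norm with unit ball $K:=\Xi\cap(-\Xi)$, and let $\omega$ be any number with

$$
\omega\ge\max\{1,\ \mathbb E\|g\|_K\}.
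$$

By (a), $\|z\|_K\le|z|$, so $\omega^2=k$ is always permitted. If $\Xi$ is a polytope with $n$ facets, then $\|z\|_K=\max_{i\le n}|a_i^Tz|$ with $|a_i|\le1$, and we may take $\omega^2=2\log(2n)$.

## 3 Construction of the reference distribution

By (2.3), we need nearly worst-case distributions of small relative entropy. We first find a substitute for Gaussian noise that respects the support. The argument is in the spirit of the approximate S-lemma [2] and of the use of hypercontractivity in [7].

For a finite set $S\subset\mathbb R^k$ and $s>0$, let $\nu_{S,s}$ be the uniform mixture of the laws $N(y,s^2I)$, $y\in S$.

**Lemma 3.1** *There is a random vector $W$ with mean zero, covariance $I$ and $\|W\|_K\le324\omega$ with the following property. For every bounded random vector $U$ independent of $W$, and all $S$ and $s$,*

$$
H\big(\mathrm{law}(U+sW)\,\big|\,\nu_{S,s}\big)\le\log(2|S|)+\frac{\mathbb E[\mathrm{dist}(U,S)^2]}{2s^2}.\tag{3.4}
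$$

**Proof.** Let $A=\{\|g\|_K\le324\omega\}$, so that $\mathbb P(A^c)\le1/324$. Let $\phi$ be a polynomial in $g$ of degree at most two. Gaussian hypercontractivity gives $\|\phi\|_{L^4}\le3\|\phi\|_{L^2}$, and hence $\|\phi\|_{L^2}\le9\|\phi\|_{L^1}$ by Hölder's inequality. Therefore

$$
2\mathbb E[\phi_+1_A]\ge2\mathbb E[\phi_+]-\tfrac19\|\phi\|_{L^2}\ge2\mathbb E[\phi_+]-\mathbb E|\phi|=\mathbb E[\phi].
$$

The functionals $\phi\mapsto\mathbb E[p\phi]$ with $0\le p\le2\cdot1_A$ form a compact convex set, whose support function is the left-hand side. The set thus contains $\phi\mapsto\mathbb E[\phi]$. Let $W$ have the corresponding density $p$ with respect to the law of $g$.

Since $p\le2$ and $\mathbb E[W]=0$, the entropy of $x+sW$ relative to $N(y,s^2I)$ is at most $\log2+|x-y|^2/(2s^2)$. Take $y$ to be a point of $S$ nearest to $x$, and note that $\nu_{S,s}\ge N(y,s^2I)/|S|$. Convexity of relative entropy now gives (3.4). ■

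We shall also use the fact that conditioning a reference on $\Xi$ does not increase $H(Q|\cdot)$ when $Q$ is supported on $\Xi$. This is enough to settle the case of a covariance bound.

**Proposition 3.1** *Let $\mathcal P=\mathcal P^\preceq$, let Assumption 2.1 (a) hold and let $\delta\in(0,1)$. Put $\beta=\delta/2$ and $s=\beta/(324\omega)$, and let $\nu$ be the law of $sg/(1+\beta)$ conditioned on $\Xi$. For every $Z\in\mathcal Z$ there is $Q\in\mathcal P^\preceq$ with*

$$
\mathbb E_Q[Z_-]\ge D(Z)-\delta,\qquad H(Q|\nu)\le C\omega^2/\delta^2 .
$$

**Proof.** Let $P$ attain $D(Z)$, and let $U$ be the conditional expectation of $\xi$ under $P$ given the indicator of $\{Z<0\}$. Then $U\in\Xi$, $\mathbb E[U]=0$ and $\mathbb E[Z(U)_-]=D(Z)$. The covariance of $U$ has rank at most one and is bounded by $I$, so $\mathbb E|U|^2\le1$.

The law $Q$ of $V=(U+sW)/(1+\beta)$ lies in $\mathcal P^\preceq$. From $U-V=\beta V-sW$ we get $\mathbb E|Z(U)-Z(V)|\le\beta+s\le\delta$. It remains to apply (3.4) with $S=\{0\}$. ■

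This argument is not available for $\mathcal P^=$, where every distribution has $\mathbb E|\xi|^2=k$. The variance in the other $k-1$ directions must be placed somewhere in $\Xi$, and where it fits depends on the portfolio. We shall transfer distributions between portfolios by orthogonal maps, which preserve the moments. The next lemma controls how far such maps push a distribution out of $\Xi$.

We use the Sudakov inequality and its dual, due to Pajor and Tomczak-Jaegermann [17]; see [11, Section 3.3]. Let $\mathcal N(A,A')$ be the number of translates of $A'$ needed to cover $A$, and let $K^\circ$ be the polar of $K$. Then, for all $\eta>0$,

$$
\log\mathcal N(K^\circ,\eta B)\le C\omega^2/\eta^2,\qquad\log\mathcal N(B,\eta K)\le C\omega^2/\eta^2.\tag{3.5}
$$

**Lemma 3.2** *Let Assumption 2.1 (a) hold. For $\eta\in(0,1]$ put $\|z\|_\eta:=\max\{|z|,\|z\|_K/\eta\}$. The unit sphere can be partitioned into at most $\exp(C\omega^2/\eta^2)$ cells with the following property. If $u,v$ lie in the same cell, there is an orthogonal matrix $R$ with $Rv=u$ and*

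$$
\big(\mathbb E\|R\xi-\xi\|_\eta^2\big)^{1/2}\le32\qquad\text{whenever }\ \mathbb E[\xi\xi^T]=I.\tag{3.6}
$$

**Proof.** We proceed in two steps.

**Step 1. The cells.** Let $h$ be the dual norm of $\|\cdot\|_\eta$. Then $\eta|z|\le h(z)\le|z|$. Split the sphere into at most $1+\log_2(1/\eta)$ layers $\{t/2<h\le t\}$, with $t$ a power of two.

The unit ball of $h$ is $(B\cap\eta K)^\circ\subset B+\eta^{-1}K^\circ$. By the first inequality in (3.5), each layer is covered by $\exp(C\omega^2/\eta^2)$ translates of $2tB$. By the second, each of these is covered by $\exp(C\omega^2/\eta^2)$ translates of $2t\eta K$. Take intersections and make them disjoint. Any $u,v$ in one of the resulting cells satisfy

$$
\|u-v\|_\eta\le4t,\qquad h(u-v)+h(u+v)\ge2h(u)>t .
$$

**Step 2. The orthogonal map.** Put $w=u-v$. If $h(w)>t/2$, then $e=w/|w|$ has $\|e\|_\eta\le8$. The reflection $R=I-2ee^T$ maps $v$ to $u$, and $\|R\xi-\xi\|_\eta\le16|e^T\xi|$, which gives (3.6).

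Otherwise $h(u+v)>t/2$, so there is a vector $a$ with $a^T(u+v)=1$ and $\|a\|_\eta\le2/t$. The matrix $A=wa^T-aw^T$ is skew-symmetric. Since $w^T(u+v)=0$, we have $A(u+v)=u-v$. Hence the orthogonal matrix $R=(I-A)^{-1}(I+A)$ maps $v$ to $u$.

Let $\xi'=(I-A)^{-1}\xi$. The matrix $(I-A)^{-1}$ is a contraction, so $\mathbb E[\xi'\xi'^T]\preceq I$. Moreover,

$$
R\xi-\xi=2A\xi'=2w\,(a^T\xi')-2a\,(w^T\xi').
$$

The left-hand side of (3.6) is therefore at most $2\|w\|_\eta|a|+2\|a\|_\eta|w|\le32$. ■

We are now ready for the main construction. Write $P_u$ for the law of $u^T\xi$ under $P$.

**Theorem 3.1** *Let Assumption 2.1 hold and let $\delta\in(0,1)$. There is a distribution $\nu$, obtained by conditioning a finite Gaussian mixture on $\Xi$, with the following property. For every $P\in\mathcal P^=$ and every unit vector $u$, there is $Q\in\mathcal P^=$ with*

$$
d_W(Q_u,P_u)\le\delta,\qquad H(Q|\nu)\le C\Big(\frac{\omega^2}{\kappa^2\delta^2}+\log k\Big).
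$$

**Proof.** Put $\beta=\kappa\delta/33$, $\eta=\beta/33$, $s=\beta/(324\omega)$ and $J=\lceil\eta^{-2}\rceil$.

**Step 1. The reference.** Consider a law on $\mathbb R$ with second moment one and distribution function $F$. Its *type* is the sequence $\lfloor\eta^{-2}F(j\eta)\rfloor$, $|j|\le J$. This sequence is nondecreasing, so there are at most $2^{3J+1}$ types.

If $F$ and $F'$ have the same type, then on each grid interval $[j\eta,(j+1)\eta]$,

$$
|F-F'|\le F((j+1)\eta)-F(j\eta)+\eta^2 .
$$

These intervals contribute at most $5\eta$ to $d_W=\int|F-F'|$. The tails contribute at most $\eta/2$, because $(|y|-1/\eta)_+\le\eta y^2/4$. Thus laws of the same type are within distance $6\eta\le\beta$.

Label each pair $(u,P)$ by the cell of $u$ in Lemma 3.2 and the type of $P_u$. For every label that occurs, fix one representative $(v,P')$. Richter's theorem [20] states that the integrals of $r$ integrable functions under a probability distribution are reproduced by a distribution on the same space with at most $r+1$ atoms. We apply it to the first two moments and to the indicators defining the type. We may thus assume that each $P'$, and also $P^\circ$, has at most $(k+1)^2+2J+1$ atoms.

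Let $S$ consist of the origin, the atoms of $P^\circ$, and the points $jz/|z|$, where $z$ is a nonzero atom of a representative and $j$ is an integer with $1\le j\le\sqrt k/\eta$. Then

$$
\log|S|\le C(\omega^2/\eta^2+\log k).\tag{3.7}
$$

Let $\nu$ be the image of $\nu_{S,s}$ under division by $1+3\beta$, conditioned on $\Xi$.

**Step 2. Rotation and return to the support.** Given $(u,P)$, let $(v,P')$ be its representative and let $R$ be given by Lemma 3.2. Let $\xi\sim P'$. Then $R\xi$ has mean zero and covariance $I$. The law of $y:=u^TR\xi=v^T\xi$ is within distance $\beta$ of $P_u$.

To return to $\Xi$ we use a change of density familiar from work on Grothendieck's inequality; see [18]. Put

$$
t=1+\eta\|R\xi-\xi\|_\eta+\eta|\xi|/\sqrt k,\qquad M=\mathbb E[t^2].
$$

By (3.6), $\|t-1\|_{L^2}\le33\eta=\beta$, and so $0\le1-1/M\le2\beta$. Let $U_1$ have the law of $R\xi/t$ under the probability measure $(t^2/M)\,dP'$.

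Since $\|R\xi-\xi\|_K\le t-1$, convexity gives $R\xi\in t\,\Xi$, and hence $U_1\in\Xi$. The moments of $U_1$ are

$$
\mathbb E[U_1U_1^T]=I/M,\qquad b:=\mathbb E[U_1]=\mathbb E[(t-1)R\xi]/M .
$$

The Cauchy–Schwarz inequality, applied in each direction, gives $|b|\le\beta$.

The point $\xi/t$ lies on the ray through an atom of $P'$ and has norm at most $\sqrt k/\eta$. It is therefore within distance one of $S$. Thus $\mathrm{dist}(R\xi/t,S)\le1+|R\xi-\xi|/t$, and (3.6) gives

$$
\|\mathrm{dist}(U_1,S)\|_{L^2}\le33.\tag{3.8}
$$

Finally, if $\phi$ is 1-Lipschitz and $\phi(0)=0$, then

$$
|t^2\phi(y/t)-\phi(y)|\le(t^2-1)|y|/t+(1-1/t)|y|\le3(t-1)|y| .
$$

Consequently $|\mathbb E\phi(u^TU_1)-\mathbb E\phi(y)|\le3\beta+2\beta$. The law of $u^TU_1$ is thus within distance $6\beta$ of $P_u$.

**Step 3. Restoring the moments.** The vector $U_2=U_1-b+\chi b$ has mean zero and covariance $I/M$. It lies in $(1+2\beta)\Xi$ because $B\subset\Xi$. Put

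$$
\theta=\frac{(1+3\beta)^2-s^2-1/M}{1+\kappa-1/M},\qquad\text{so that}\quad0<\theta\le\frac{9\beta}{\kappa}<1 .
$$

Let $U_3$ have law $(1-\theta)\,\mathrm{law}(U_2)+\theta P^\circ$. With an independent $W$ from Lemma 3.1, let $Q$ be the law of

$$
V=(U_3+sW)/(1+3\beta).
$$

Since $sW\in\beta\,\Xi$, we have $V\in\Xi$. Its mean is zero, and its covariance is $I$ by the choice of $\theta$. Hence $Q\in\mathcal P^=$.

**Step 4. The estimates.** Passing from $U_1$ to $U_2$ moves the marginal in direction $u$ by at most $\beta$. Passing to $U_3$ moves it by at most $(1+\sqrt2)\theta\le22\beta/\kappa$. Passing to $V$ moves it by at most $4\beta$, since $U_3-V=3\beta V-sW$. Altogether,

$$
d_W(Q_u,P_u)\le11\beta+22\beta/\kappa\le\delta .
$$

By (3.8), and because $S$ contains the atoms of $P^\circ$, we have $\|\mathrm{dist}(U_3,S)\|_{L^2}\le34$. The entropy bound now follows from (3.4) and (3.7). ■

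**Theorem 3.2** *Let Assumption 2.1 (a) hold.*

*(i) If $\mathcal P=\mathcal P^\preceq$ and $\gamma\ge\omega^2$, there is a Gaussian conditioned on $\Xi$ for which*

$$
\mathcal E(\gamma,\nu)\le C\epsilon^{-3}(\omega^2/\gamma)^{1/3}.
$$

*(ii) If $\mathcal P=\mathcal P^=$, Assumption 2.1 (b) holds and $\gamma\ge\omega^2/\kappa^2$, there is a finite Gaussian mixture conditioned on $\Xi$ for which*

$$
\mathcal E(\gamma,\nu)\le C\epsilon^{-3}\Big[\Big(\frac{\omega^2}{\kappa^2\gamma}\Big)^{1/3}+\frac{\log k}{\gamma}\Big].
$$

*For a polytope with $n$ facets, both parts hold with $\omega^2=2\log(2n)$, and the term $\log k/\gamma$ can be omitted.*

**Proof.** Part (i). Apply Proposition 3.1 and (2.3) with $\delta=\frac\epsilon2(\omega^2/\gamma)^{1/3}$.

Part (ii). For $Z\in\mathcal Z$, the shortfall $Z_-$ is a 1-Lipschitz function of $u^T\xi$ for some unit vector $u$. Apply Theorem 3.1 with $\delta=\frac\epsilon2(\omega^2/(\kappa^2\gamma))^{1/3}$ to a distribution attaining $D(Z)$, and use (2.3).

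For the last assertion, note that $n>k$. Hence $\log k/\gamma\le\omega^2/(\kappa^2\gamma)\le1$. ■

**Remark 3.1** Both references have support $\Xi$, as required in [14]. If one wants a reference inside the ambiguity set, as in [14, Proposition 3.1], one can replace $\nu$ by the minimizer $\nu'$ of $H(\cdot|\nu)$ over $\mathcal P$. Csiszár's inequality [4] gives $H(Q|\nu')\le H(Q|\nu)$ for all $Q\in\mathcal P$, so the bounds persist.

**Remark 3.2** The reference in Theorem 3.1 serves all Lipschitz losses of a linear form at once. It is, however, built from representatives that we do not know how to compute efficiently. The theorem bounds the size of $\gamma$ and makes no claim about running time.

## 4 Lower bounds for every reference distribution

We now show that both $\omega^2$ and the exponent $1/3$ are necessary. The support will be a double cone. A worst-case distribution puts mass near a tip, displaced slightly in a direction that depends on the portfolio. Near the tip no reference can anticipate this direction, while moving away from the tip loses shortfall at first order.

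Let $L\ge1$ and $c_0\in(0,1]$. Let $T\subset\mathbb R^d$ be a symmetric convex body with

$$
c_0(B_\infty\cap\sqrt L\,B)\subset T\subset B_\infty.\tag{4.9}
$$

Put $\|z\|_*:=d^{-1/2}\max_{a\in T}a^Tz$. Then $\|z\|_*\le|z|$, and $\|\sqrt d\,e_i\|_*\le1$ for the coordinate vectors $e_i$. Consider

$$
\Xi_T:=\{(y,z)\in\mathbb R\times\mathbb R^d:\ |y|+\|z\|_*/4\le2\},\qquad\bar\mu=0,\qquad\bar\Sigma=I,
$$

and the excess returns

$$
Z_u:=(26-25y-12u^Tz)/28,\qquad u\in\mathcal U:=\{\pm d^{-1/2}\}^d .
$$

Each $Z_u$ has variance $769/784<1$ under $\bar\Sigma$.

**Lemma 4.1** *The following assertions hold for both $\mathcal P^=$ and $\mathcal P^\preceq$.*

*(i) Assumption 2.1 holds with $\kappa=1$. For all $u\in\mathcal U$ we have $D(Z_u)\ge1/7$ and $\tau(Z_u)\le13/3+3\|u\|_*$.*

*(ii) There is $c_1>0$, depending only on $c_0$, with the following property. For every $\gamma\ge L$ and every $\nu$, at least three quarters of the vectors $u\in\mathcal U$ satisfy*

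$$
\tau_{\gamma,\nu}(Z_u)\ge13/3+c_1(L/\gamma)^{1/3}.
$$

**Proof.** Part (i). Clearly $B\subset\Xi_T$. Let $i$ be a uniform random index. The vector $\sqrt2(\chi,\chi'\sqrt d\,e_i)$ lies in $\Xi_T$ and has mean zero and covariance $2I$.

Put $y_1=2-\|u\|_*/4$, $\xi_1=(y_1,u)$ and $\rho=|\xi_1|$. Then $\xi_1\in\Xi_T$ and $4<\rho^2\le5$. Place mass $1/(1+\rho^2)$ at $\xi_1$. Give the remaining mass the law of

$$
-\frac{\xi_1}{\rho^2}+\sqrt{1+\rho^{-2}}\,\Big[\chi\,\frac{(1,-y_1u)}{\rho}+\chi'\big(0,\sqrt d\,(e_i-u_iu)\big)\Big].
$$

The vector in brackets has covariance $I-\xi_1\xi_1^T/\rho^2$. The whole distribution therefore has mean zero and covariance $I$. The displayed points satisfy $|y|\le1.06$ and $\|z\|_*\le3.61$, so they lie in $\Xi_T$. It follows that

$$
28D(Z_u)\ge(25y_1-14)/6\ge6-2\|u\|_* .
$$

Both bounds follow, since $\|u\|_*\le1$.

Part (ii). By (2.2) it suffices to treat $\mathcal P^\preceq$. Let $r=r_0(L/\gamma)^{1/3}$, where $r_0\le c_0/192$ is a sufficiently small constant depending only on $c_0$. Define

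$$
A_u:=\{(y,z)\in\Xi_T:\ u^Tz\ge1/2,\ \|z\|_*\le48r\}.
$$

If $\|z\|_*\le48r$, then the first inclusion in (4.9) gives a decomposition $z=z'+z''$ with

$$
\|z'\|_1+\sqrt L\,|z''|\le48r\sqrt d/c_0 .
$$

In particular $|u^Tz'|\le1/4$ for all $u\in\mathcal U$. By Hoeffding's inequality, the fraction of vectors $u$ with $u^Tz''\ge1/4$ is at most $e^{-c_2L/r^2}$, where $c_2=c_0^2/(32\cdot48^2)$. By Fubini's theorem and Markov's inequality, at least three quarters of the vectors $u$ satisfy

$$
\nu(A_u)\le4e^{-c_2L/r^2}.\tag{4.10}
$$

Fix such a $u$ and any $Q\in\mathcal P^\preceq$. Put $q=1+2y+u^Tz$, so that $\mathbb E_Q[q]=1$ and $\mathbb E_Q[q^2]\le6$. With $E=\{Z_u<0\}$, direct expansion gives

$$
\Gamma:=q^2-28(Z_u)_-=(q-6\cdot1_E)^2+(2-y)1_E\ \ge0 .
$$

Let $\Delta=\mathbb E_Q[\Gamma]$. Then $28\,\mathbb E_Q[(Z_u)_-]\le6-\Delta$.

Suppose that $\Delta\le r$. Then $|1-6Q(E)|\le\sqrt r\le1/10$, so $Q(E)\ge3/20$. By Markov's inequality, the event $E\cap\{\Gamma\le12r\}$ has probability at least $3/20-1/12=1/15$. On this event,

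$$
u^Tz\ge q-5\ge1/2,\qquad\|z\|_*\le4(2-y)\le48r .
$$

Hence $Q(A_u)\ge1/15$. We now use the standard inequality

$$
H(Q|\nu)\ge Q(A)\log(1/\nu(A))-\log2.\tag{4.11}
$$

Together with (4.10), it gives $H(Q|\nu)\ge c_2L/(30r^2)$ if $r_0$ is small enough.

The quotient in (2.2) is at least $(26+28H(Q|\nu)/\gamma)/(6-\Delta)$. Whether $\Delta>r$ or $\Delta\le r$, it is therefore at least

$$
\frac{13}3+\min\Big\{\frac{13r}{18},\ \frac{c_2L}{7r^2\gamma}\Big\}.
$$

The choice of $r$ completes the proof. ■

To realize this example on a cube, we use a theorem of Giannopoulos and Hartzoulaki [6]; see also Litvak et al. [13]. If $d$ is large and $d(\log d)^2<n\le2^d$, there are $a_1,\dots,a_n\in\{\pm1\}^d$ with

$$
\mathrm{conv}\{\pm a_1,\dots,\pm a_n\}\supset c\,\big(B_\infty\cap\sqrt{\log(n/d)}\,B\big).\tag{4.12}
$$

**Theorem 4.1** *The following assertions hold for both $\mathcal P^=$ and $\mathcal P^\preceq$. In each instance Assumption 2.1 holds with $\kappa=1$.*

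*(i) Let $1\le L\le\gamma$ and $k\ge CL^{1/3}\gamma^{2/3}$. There is a symmetric convex body $\Xi\subset\mathbb R^k$, with $\bar\mu=0$, $\bar\Sigma=I$ and $\mathbb E\|g\|_K\le\sqrt L$, such that every $\nu$ satisfies*

$$
\mathcal E(\gamma,\nu)\ge c(L/\gamma)^{1/3}.
$$

*(ii) Let $k$ be sufficiently large, let $\log k\le\gamma\le k$, and let $\Xi=[-2,2]^k$ and $\bar\mu=0$. There is $\bar\Sigma\succ0$ such that every $\nu$ satisfies*

$$
\mathcal E(\gamma,\nu)\ge c(\log k/\gamma)^{1/3}.
$$

**Proof.** Part (i). Take $d=k-1$, $T=B_\infty\cap\sqrt L\,B$ and $\Xi=\Xi_T$. Then $\|z\|_*\le\sqrt{L/d}\,|z|$, so $\mathbb E\|g\|_K\le1/2+\sqrt L/8\le\sqrt L$. By Lemma 4.1,

$$
\mathcal E(\gamma,\nu)\ge c_1(L/\gamma)^{1/3}-3\sqrt{L/d}.
$$

The condition on $k$ makes the second term at most half of the first.

Part (ii). Take $n=\lfloor k/2\rfloor$, $d=\lfloor k^{3/4}\rfloor$ and $L=\log k$. The polytope $T$ in (4.12) satisfies (4.9) with an absolute constant $c_0$. Put $\alpha=c_1(L/\gamma)^{1/3}$.

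By Hoeffding's inequality and a union bound, the set

$$
\mathcal U_0:=\{u\in\mathcal U:\ \|u\|_*\le\sqrt{2\log(4n)/d}\,\}
$$

contains at least half of $\mathcal U$. Since $\gamma\le k$, we have $3\|u\|_*\le\alpha/8$ on $\mathcal U_0$ when $k$ is large.

Let $\Phi:\mathbb R^{1+d}\to\mathbb R^k$ have the coordinates $y\pm a_j^Tz/(4\sqrt d)$, together with the coordinate $y$ if $k$ is odd. Then $\Phi^{-1}(\Xi)=\Xi_T$, and $\Phi$ is injective. The centered distributions on $\Xi$ with covariance at most $\Sigma_0:=\Phi\Phi^T$ are exactly the images of those in Lemma 4.1. Extend each $Z_u$ to $\mathbb R^k$ by a left inverse of $\Phi$.

It remains to make the covariance nonsingular. Let $\Sigma_\theta=(1-\theta)\Sigma_0+\theta I$ for $\theta\in(0,1)$. Its diagonal entries are at most $17/16$, so Assumption 2.1 (a) holds. Mix the two distributions from Lemma 4.1 (i) with the uniform laws on $\{\pm\sqrt2\}^k$ and $\{\pm1\}^k$ respectively, giving the latter weight $\theta$. The first mixture verifies Assumption 2.1 (b) with $\kappa=1$. The second shows that, for small $\theta$ and all $u\in\mathcal U_0$,

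$$
Z_u\in\mathcal Z,\qquad\tau(Z_u)\le13/3+\alpha/4 .
$$

We claim that, for small $\theta$, every $\nu$ has $\tau_{\gamma,\nu}(Z_u)\ge13/3+\alpha/2$ for some $u\in\mathcal U_0$. Suppose not. Then there are $\theta_j\to0$, references $\nu_j$, and centered distributions $Q_{u,j}$ on $\Xi$ with covariance at most $\Sigma_{\theta_j}$, such that

$$
m(Z_u)+H(Q_{u,j}|\nu_j)/\gamma\le(13/3+\alpha/2)\,\mathbb E_{Q_{u,j}}[(Z_u)_-]\qquad\text{for all }u\in\mathcal U_0 .
$$

Pass to weakly convergent subsequences. Relative entropy is jointly lower semicontinuous, so the inequalities hold for the limits $\nu$ and $Q_u$. Each $Q_u$ has covariance at most $\Sigma_0$ and lives on $\Phi(\Xi_T)$. The inequalities persist when $\nu$ is conditioned on this set. This contradicts Lemma 4.1 (ii), because $\mathcal U_0$ contains half of $\mathcal U$.

Hence $\mathcal E(\gamma,\nu)\ge\alpha/4$ for $\bar\Sigma=\Sigma_\theta$ and every $\nu$. ■

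For fixed $\epsilon$ and $\kappa$, Theorems 3.2 and 4.1 determine the error of the best reference on the worst box. It has order $(\log k/\gamma)^{1/3}$ throughout the range $2\kappa^{-2}\log(4k)\le\gamma\le k$. Taking $L=\gamma=k/C$ in part (i) shows that convexity of the support alone does not remove the dimension.

## 5 Uniform references, tolerances and the Slater condition

We conclude with three situations in which the dimension returns. The first concerns the reference suggested in [14].

**Proposition 5.1** *Let $\Xi=[-3,3]^k$, $\bar\mu=0$ and $\bar\Sigma=I$, and let $\nu$ be uniform on $\Xi$. For both ambiguity sets and every $Z\in\mathcal Z$,*

$$
\tau_{\gamma,\nu}(Z)\ge\tau(Z)+\frac{2k}{3\gamma}.
$$

**Proof.** The Gaussian maximizes differential entropy under a covariance bound. Thus every $Q\in\mathcal P^\preceq$ has $H(Q|\nu)\ge k\log6-\frac k2\log(2\pi e)\ge k/3$. Now use (2.2) and $D(Z)\le1/2$. ■

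Next we consider the componentwise tolerance of [14, Section 4]. Let $\mathcal P^\sigma$ consist of the centered distributions on $[-2,2]^k$ whose covariance differs from $I$ by at most $\sigma$ in every entry.

**Proposition 5.2** *Let $\mathcal P=\mathcal P^\sigma$ with $1/k\le\sigma\le1$, and let $\gamma\ge4$. For every $\nu$ there is $Z\in\mathcal Z$, with variance at most one under every $P\in\mathcal P^\sigma$, such that*

$$
\tau(Z)\le2,\qquad\tau_{\gamma,\nu}(Z)\ge\frac{\sigma k}{4\gamma}.
$$

**Proof.** For fixed $\xi\in[-2,2]^k$, the average of $\exp((a^T\xi)^2/(16k))$ over $a\in\{\pm1\}^k$ is at most $\sqrt2$. Choose $a$ for which the $\nu$-expectation of this function is at most $\sqrt2$. Put $X=a^T\xi/(2k\sqrt\sigma)$ and $Z=1/4-X$. Under $\mathcal P^\sigma$ the variance of $Z$ is at most $(k+\sigma k^2)/(4\sigma k^2)\le1/2$.

Let $\xi'$ be uniform on $\{\pm1\}^k$. The law of $\xi'+\chi\sqrt\sigma\,a$ belongs to $\mathcal P^\sigma$. By Jensen's inequality it gives $D(Z)\ge1/8$, and hence $\tau(Z)\le2$.

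On the other hand, $Z_-\le X^2$. The Gibbs variational formula gives $\mathbb E_Q[X^2]\le4(H(Q|\nu)+1)/(\sigma k)$ for every $Q$. The numerator in (2.2) is at least $(H(Q|\nu)+1)/\gamma$, and the conclusion follows. ■

Finally, the factor $\kappa^{-2}$ in Theorem 3.2 (ii) is necessary at constant accuracy.

**Proposition 5.3** *Let $8/\sqrt k\le\kappa\le c$. There is a symmetric convex body $\Xi\subset\mathbb R^k$ that satisfies Assumption 2.1 with $\bar\mu=0$, $\bar\Sigma=I$ and this $\kappa$, permits $\omega=2$, and has the following property. For $\mathcal P=\mathcal P^=$, every $\nu$ and every $\gamma\le c/\kappa^2$, we have $\mathcal E(\gamma,\nu)\ge2$.*

**Proof.** Let $\Xi$ consist of the sums $z'+z''$ with $\|z'\|_1+2|z''|\le(1+\kappa)\sqrt k$. Then $\|z\|_K\le2|z|/\sqrt k$, which gives Assumption 2.1 (a) and permits $\omega=2$. For a uniform random index $i$, the vector $\chi\sqrt{(1+\kappa)k}\,e_i$ verifies part (b).

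Let $u\in\{\pm k^{-1/2}\}^k$ and $Z=3/2-u^T\xi$. Let $y$ be independent of $i$, equal to $3$ with probability $1/10$ and to $-1/3$ otherwise. The vector $\chi\sqrt k(e_i-u_iu)+yu$ has mean zero and covariance $I$. It lies in $\Xi$ because $\kappa\sqrt k\ge8$. Hence $D(Z)\ge3/20$ and $\tau(Z)\le10$.

Let $\rho(\xi)$ be the Euclidean distance from $\xi$ to the set $\{\|z\|_1\le(1+\kappa)\sqrt k\}$. On $\Xi$ we have $|\xi|+\rho(\xi)\le(1+\kappa)\sqrt k$. Every $Q\in\mathcal P^=$ has $\mathbb E_Q|\xi|^2=k$, so $\mathbb E_Q|\xi|\ge\sqrt k/(1+\kappa)$. Therefore $\mathbb E_Q[\rho]\le2\kappa\sqrt k$.

Put $A_u=\{u^T\xi>3/2,\ \rho(\xi)\le256\kappa\sqrt k\}$. Let $\kappa\le1/4$, and split $\xi$ into its projection on the above $\ell_1$-ball and a remainder. On $A_u$ the remainder has inner product at least $1/4$ with $u$. By Hoeffding's inequality and Fubini's theorem, some $u$ satisfies $\nu(A_u)\le e^{-c_3/\kappa^2}$, with an absolute constant $c_3>0$. Fix this $u$.

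If $\mathbb E_Q[Z_-]<1/8$, the quotient in (2.2) exceeds $12$. Otherwise $Q(Z<0)\ge1/64$ by the Cauchy–Schwarz inequality, and so $Q(A_u)\ge1/128$ by Markov's inequality. Then (4.11) gives $H(Q|\nu)\ge c_3/(256\kappa^2)$ for small $\kappa$. Since $\mathbb E_Q[Z_-]\le1/2$, the quotient is again at least $12$ if $c$ is small enough. Thus $\tau_{\gamma,\nu}(Z)\ge\tau(Z)+2$. ■
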